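\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}

\begin{document}
\title{Stochastic Ordering under Relative Log-Concavity:\\ A Mean Value Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two positive densities on $(0,\infty)$ with a log-concave ratio, Yu (2009) showed that the behavior of the ratio at zero decides the usual stochastic, hazard rate, reversed hazard rate and likelihood ratio orders. We give a simpler proof. The mean value theorem turns each order into a comparison of values of the density ratio, after which every implication takes one step. The argument also covers the discrete version. Yu's criteria for gamma and negative binomial convolutions are then read off from the convolution formulas, without the identity of Mauldon used in the original treatment of the gamma case.
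\end{abstract}

\section{Stochastic orders and values of the density ratio}

Comparing two distributions usually means comparing their tails, although often only the densities are explicit. The main theorem of Yu (2009) gives conditions on the densities that decide four standard orders. We begin with the definitions; see Shaked and Shanthikumar (2007) for background.

Throughout, $X$ and $Y$ have densities or mass functions $f$ and $g$ that are positive and finite on a common support. This support is $(0,\infty)$ in the continuous case, and $\{0,1,\ldots\}$ or $\{0,\ldots,n\}$, $n\geq 1$, in the discrete case. The distribution functions are $F$ and $G$, and
$$\bar F=1-F,\qquad \bar G=1-G,\qquad r=f/g,\qquad l=\log r.$$
Monotonicity is meant in the weak sense, and $a/0=\infty$ for $a>0$.

\begin{definition}
With $x$ ranging over the support, write
\begin{itemize}
\item $X\leq_{st}Y$ (usual stochastic order) if $\bar F(x)\leq \bar G(x)$;
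\item $X\leq_{hr}Y$ (hazard rate order) if $f(x)/\bar F(x)\geq g(x)/\bar G(x)$;
\item $X\leq_{rh}Y$ (reversed hazard rate order) if $f(x)/F(x)\leq g(x)/G(x)$;
\item $X\leq_{lr}Y$ (likelihood ratio order) if $r(x)$ is decreasing.
\end{itemize}
\end{definition}

The hypothesis of the theorem is the relative log-concavity of Whitt (1985).

\begin{definition}
Write $X\leq_{lc}Y$ if $l$ is concave on the support.
\end{definition}

A concave $l$ on $(0,\infty)$ is continuous, is monotone near zero, and has a decreasing right derivative, which we denote by $l'$. So $r(0):=\lim_{x\downarrow0}r(x)$ and $l'(0+)$ exist, the latter possibly infinite. Since $l$ lies above its chords,
\begin{equation}
\label{min}
r(b)\geq\min\{r(a),r(c)\},\qquad 0\leq a\leq b\leq c.
\end{equation}

Here is Theorem 1 of Yu (2009). Its second part originally assumed $l$ continuously differentiable, which we do not need.

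\begin{theorem}
\label{main}
Suppose the common support is $(0,\infty)$ and $X\leq_{lc}Y$. Then
\begin{enumerate}
\item $l(0+)\geq0\ \Longleftrightarrow\ X\leq_{st}Y\ \Longleftrightarrow\ X\leq_{hr}Y$;
\item $l'(0+)\leq0\ \Longleftrightarrow\ X\leq_{lr}Y\ \Longleftrightarrow\ X\leq_{rh}Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $x>0$, the mean value theorem for integrals provides $0<u<x<v$ with
\begin{equation}
\label{mvt}
F(x)/G(x)=r(u),\qquad \bar F(x)/\bar G(x)=r(v).
\end{equation}
(The continuous function $r-F(x)/G(x)$ has integral zero against $g$ on $(0,x)$, so it vanishes at some $u$. Likewise for $v$.) The inequalities defining the orders at $x$ become
$$st:\ r(u)\geq1\geq r(v);\qquad hr:\ r(x)\geq r(v);\qquad rh:\ r(u)\geq r(x).$$

Part 1). If $r(0)\geq1$, then $st$ holds, since its failure means $r(u)<1<r(v)$, contrary to (\ref{min}) at $0,u,v$. If $st$ holds, then (\ref{min}) at $u,x,v$ gives $hr$. If $hr$ holds for all $x$, then $r(x)\geq\bar F(x)/\bar G(x)\to1$ as $x\downarrow0$, so $r(0)\geq1$.

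Part 2). If $l'(0+)\leq0$, then the concave function $l$ decreases, which is $lr$. This gives $rh$, since $u<x$. If $rh$ holds for all $x$, then $l'(x)\leq(l(x)-l(u))/(x-u)\leq0$, so $l'(0+)\leq0$.
\end{proof}

The same reasoning gives the discrete version, which Yu (2009) states as Theorem 2.

\begin{theorem}
\label{discrete}
Suppose the common support is $\{0,1,\ldots\}$ or $\{0,\ldots,n\}$, $n\geq1$, and $X\leq_{lc}Y$. Then
\begin{enumerate}
\item $r(0)\geq1\ \Longleftrightarrow\ X\leq_{st}Y\ \Longleftrightarrow\ X\leq_{hr}Y$;
\item $r(1)\leq r(0)\ \Longleftrightarrow\ X\leq_{lr}Y\ \Longleftrightarrow\ X\leq_{rh}Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Interpolate $l$ linearly and put $r=e^l$. Then $l$ is concave, $l'(0+)=l(1)-l(0)$, and (\ref{mvt}) holds with $0\leq u\leq x<v$, by the same argument with sums. At a last support point $x=n$ there is no $v$, but there $st$ and $hr$ hold trivially. The first two implications of each cycle are therefore proved as before. To close the cycles, cross-multiply: $hr$ at $x=0$ says $r(0)\geq1$, and $rh$ at $x=1$ says $r(1)\leq r(0)$.
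\end{proof}

Let us compare this with earlier proofs. Yu (2009) locates the set $\{f\geq g\}$ and obtains $\leq_{st}$ from the sign changes of $f-g$. The hazard rate inequality is then split into the cases $f(x)\geq g(x)$ and $f(x)<g(x)$. The second case needs a proof that $r$ decreases beyond $x$, followed by an estimate of the tail integral. Another integral estimate handles $\leq_{rh}$, and the implications $hr\Rightarrow st$ and $lr\Rightarrow rh$ are quoted. Derbazi (2026, Theorem 2.1) follows the same plan for Part 1 under the weaker hypothesis that $r$ is unimodal. For discrete unimodal ratios, Belzunce et al.\ (2022, Theorem 1) obtain the hazard rate criterion by cutting the support at the mode and showing that $\Pr(X\geq x)-r(x)\Pr(Y\geq x)$ is monotone up to that point. Neither of these later theorems treats $\leq_{rh}$. Related work on unimodal ratios includes Metzger and R\"uschendorf (1991) and Klenke and Mattner (2010).

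In the proof of Theorem \ref{main}, the two points in (\ref{mvt}) serve both parts. No crossing point or mode is located, no cases are distinguished, and no implication between orders is quoted. Writing a ratio of integrals as a value of the ratio of the integrands is a classical device, familiar from the monotone l'Hospital rule (Anderson et al.\ 2006). The saving comes from applying it on both sides of $x$ and using concavity at the resulting points. We claim only this simplification; the criteria themselves, here and below, are Yu's.

The remaining sections show that the applications can be shortened as well. Section 2 specializes the two theorems to exponential family mixtures, and Sections 3 and 4 treat gamma and negative binomial convolutions.

\section{Exponential families and their mixtures}

In each of the applications below, $g/f$ is a multiple of a moment generating function.

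\begin{corollary}
\label{mgf}
Suppose $g(x)/f(x)=c\,E[e^{xZ}]$ on the common support, for a constant $0<c<\infty$ and a real random variable $Z$. Then $X\leq_{lc}Y$, and
\begin{enumerate}
\item each of $X\leq_{st}Y$ and $X\leq_{hr}Y$ is equivalent to $c\leq1$;
\item each of $X\leq_{lr}Y$ and $X\leq_{rh}Y$ is equivalent to $E[Z]\geq0$ in the continuous case, and to $E[e^Z]\geq1$ in the discrete case.
\end{enumerate}
\end{corollary}

\begin{proof}
H\"older's inequality makes $l(x)=-\log c-\log E[e^{xZ}]$ concave. In the discrete case, evaluate at $x=0,1$ and use Theorem \ref{discrete}. In the continuous case, $l'(x)=-E[Ze^{xZ}]/E[e^{xZ}]$. As $x\downarrow0$, we have $E[e^{xZ}]\to1$ by dominated convergence, with bound $1+e^Z$. Also $E[Ze^{xZ}]\downarrow E[Z]\in[-\infty,\infty)$ by monotone convergence. Hence $l(0+)=-\log c$ and $l'(0+)=-E[Z]$, and Theorem \ref{main} applies.
\end{proof}

For example, let $f(x)=f(x;\theta)=f_0(x)e^{b(\theta)x}h(\theta)$, and let $g(x)=\int f(x;t)\,{\rm d}\mu(t)$ be a mixture that is finite on the support. Whitt (1985) observed that such a pair satisfies $X\leq_{lc}Y$. If $\int h\,{\rm d}\mu<\infty$, Corollary \ref{mgf} applies with
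$$c=\frac{1}{h(\theta)}\int h\,{\rm d}\mu,\qquad Z=b(\tau)-b(\theta),$$
where $\tau$ has law proportional to $h\,{\rm d}\mu$. This gives the mixture criteria of Yu (2009, Section 2). The integral can be infinite only in the continuous case. Then $r(0)=0$ by Fatou's lemma, so $r$ is not decreasing, and all four orders fail by Theorem \ref{main}.

\section{Gamma convolutions}

Let ${\rm Gam}(\alpha,\beta)$ be the gamma law with shape $\alpha$ and scale $\beta$. For $\alpha_i,\beta_i,\beta>0$, put
$$S=\sum_{i=1}^n\beta_iS_i,\qquad \alpha_+=\sum_{i=1}^n\alpha_i,\qquad T\sim{\rm Gam}(\alpha_+,\beta),$$
where the $S_i\sim{\rm Gam}(\alpha_i,1)$ are independent. The next result is Theorem 3 of Yu (2009), which extends the work of Bon and Paltanea (1999) on exponential summands.

\begin{theorem}
\label{gamma}
For $S$ and $T$ as above,
\begin{enumerate}
\item $T\leq_{st}S\ \Longleftrightarrow\ T\leq_{hr}S\ \Longleftrightarrow\ \beta^{\alpha_+}\leq\prod_i\beta_i^{\alpha_i}$;
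\item $T\leq_{lr}S\ \Longleftrightarrow\ T\leq_{rh}S\ \Longleftrightarrow\ \alpha_+/\beta\geq\sum_i\alpha_i/\beta_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W$ have the Dirichlet density $\Gamma(\alpha_+)\prod_i\{w_i^{\alpha_i-1}/\Gamma(\alpha_i)\}$ on the simplex $w_i>0$, $\sum_iw_i=1$ (take $W_1=1$ if $n=1$). In the joint density of the summands $y_i=\beta_iS_i$, substitute $y_i=xw_i$, with Jacobian $x^{n-1}$. Integrating out $w$ gives the density of $S$:
\begin{equation}
\label{conv}
g(x)=\frac{x^{\alpha_+-1}}{\Gamma(\alpha_+)\prod_i\beta_i^{\alpha_i}}\,
E\Big[\exp\Big(-x\sum_iW_i/\beta_i\Big)\Big].
\end{equation}
The density of $T$ is $f(x)=x^{\alpha_+-1}e^{-x/\beta}/(\Gamma(\alpha_+)\beta^{\alpha_+})$. Now apply Corollary \ref{mgf} with
$$c=\beta^{\alpha_+}\Big/\prod_i\beta_i^{\alpha_i},\qquad Z=1/\beta-\sum_iW_i/\beta_i,$$
using $E[W_i]=\alpha_i/\alpha_+$.
\end{proof}

Formula (\ref{conv}) is classical. It is the integral form of the confluent hypergeometric expression for this density (see Mathai 1982, and Carlson 1977 for Dirichlet averages). Yu instead writes $S$ as a scale mixture, which requires two negative moments of $\sum_i\beta_iW_i$. These come from an identity of Mauldon (1959) and its derivative. With (\ref{conv}), the means of the $W_i$ suffice.

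The step from $st$ to $hr$ in Theorem \ref{main} works at each $x$ separately. This yields Theorem 4 of Yu (2009) without passing through the star order. Let $F$ and $G$ be the distribution functions of $T$ and $S$.

\begin{definition}
Write $T\leq_{disp}S$ (dispersive order) if $\delta=G^{-1}-F^{-1}$ is increasing on $(0,1)$.
\end{definition}

\begin{theorem}
For $S$ and $T$ as above, $T\leq_{disp}S$ if and only if $T\leq_{st}S$.
\end{theorem}

\begin{proof}
The relation $T\leq_{st}S$ means $\delta\geq0$. This holds if $\delta$ increases, because $\delta(0+)=0$. Conversely, suppose $\delta\geq0$. Fix $p\in(0,1)$ and put $x=F^{-1}(p)$, $y=G^{-1}(p)$ and $a=y/x\geq1$. The preceding proof, with $a\beta$ in place of $\beta$, shows that $aT\leq_{lc}S$. Both $aT$ and $S$ exceed $y$ with probability $1-p$, so the pair satisfies $st$ at $y$, and hence $hr$ at $y$. Cancelling $1-p$ gives $f(x)/a\geq g(y)$. Thus $\delta'(p)=1/g(y)-1/f(x)\geq0$.
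\end{proof}

\section{Negative binomial convolutions}

Let ${\rm NB}(k,p)$ have mass function $p^k(1-p)^x(k)_x/x!$ on $\{0,1,\ldots\}$, where $(k)_x=\Gamma(k+x)/\Gamma(k)$. For $k_i>0$ and $p_i,p\in(0,1)$, let $N$ be a sum of independent ${\rm NB}(k_i,p_i)$ variables, $i=1,\ldots,n$. Let $M\sim{\rm NB}(k_+,p)$ with $k_+=\sum_ik_i$. A calculation like that of Section 3 gives Theorem 5 of Yu (2009).

\begin{theorem}
For $M$ and $N$ as above,
\begin{enumerate}
\item $M\leq_{st}N\ \Longleftrightarrow\ M\leq_{hr}N\ \Longleftrightarrow\ p^{k_+}\geq\prod_ip_i^{k_i}$;
\item $M\leq_{lr}N\ \Longleftrightarrow\ M\leq_{rh}N\ \Longleftrightarrow\ k_+p\geq\sum_ik_ip_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W$ be Dirichlet with parameters $k_1,\ldots,k_n$, so that $E[\prod_iW_i^{x_i}]=\{\prod_i(k_i)_{x_i}\}/(k_+)_x$ for nonnegative integers $x_i$ with sum $x$. By the multinomial theorem,
\begin{align*}
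\Pr(N=x)&=\sum_{x_1+\cdots+x_n=x}\ \prod_i\frac{p_i^{k_i}(1-p_i)^{x_i}(k_i)_{x_i}}{x_i!}\\
&=\Big(\prod_ip_i^{k_i}\Big)\frac{(k_+)_x}{x!}\,E\Big[\Big(\sum_i(1-p_i)W_i\Big)^x\Big].
\end{align*}
Divide by $\Pr(M=x)$ and apply Corollary \ref{mgf} with $c=p^{-k_+}\prod_ip_i^{k_i}$ and $e^Z=\sum_i(1-p_i)W_i/(1-p)$, using $E[W_i]=k_i/k_+$.
\end{proof}

\end{document}
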